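\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{case}{Case}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\co}{\operatorname{conv}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Computing the convex envelope of bivariate piecewise linear-quadratic functions with sharp degree and in near-optimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the form of the convex envelope of an arbitrary piecewise linear-quadratic (PLQ) function on $n$ triangles in the plane. The computation has three steps: (1) for each triangle, find the slopes at which it attains the conjugate, using three univariate lower envelopes; (2) assemble these regions into a subdivision by conic arcs; and (3) map the faces, edges and nodes of that subdivision back to the primal plane. The result has $n^2 2^{O(\alpha(n)^2)}$ cells, where $\alpha$ is the inverse Ackermann function, and the running time exceeds this bound by a factor $O(\log n)$. On each cell the envelope is algebraic of degree at most four. Degree four is attained and $\Omega(n^2)$ cells can be necessary. This corrects a recent statement that the envelope is always piecewise rational and computable in linear time. For a single quadratic on any polygonal set we prove that $O(n)$ polygonal cells with rational expressions suffice, and on a convex polygon we find them in expected linear time.
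\end{abstract}

\section{Introduction}\label{s:intro}

Global optimization methods bound a nonconvex function from below by a convex one, and the best possible choice is the convex envelope, or biconjugate~\cite{LS13}. Before computing envelopes for a class of functions, one needs to know which expressions can occur and how many of them are required. We study both questions for bivariate piecewise linear-quadratic (PLQ) functions~\cite[Definition 10.20]{RW98}.

Most explicit results concern the bilinear function $xy$, beginning with rectangles, special polygons and triangles~\cite{AF83,SA90,Lin05}. On a convex polygon, Locatelli showed that its envelope has affine, quadratic or rational expressions on a polyhedral subdivision~\cite{Loc16}, and later obtained a polynomial-time procedure~\cite{Loc18}. G\"o\ss, Krause, Kuchlbauer and Kuen~\cite{GKKK26} extended both results to simple polygons. They enumerate pairs and triples of vertices and edges, and bound the number of distinct formulas by $O(n^3)$ for $n$ vertices.

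A second line of work goes through the Legendre--Fenchel conjugate. The conjugate of a convex bivariate PLQ function is computable in linear time~\cite{GL13,HL18}, and nonconvex pieces were considered in~\cite{KuL20}. The work closest to ours is by Karmarkar and Lucet~\cite{KL26}. They state that the biconjugate of every bivariate PLQ function has a polyhedral subdivision (their Theorem~9), that it is a quadratic divided by an affine function on each cell (their Theorem~10), and that it can be computed in linear time. None of the three statements holds in that generality, as the examples of Section~\ref{s:examples} show. The conjugates of different pieces can meet along ellipses and hyperbolas, which are absent from the case analysis in~\cite{KL26}, and they can meet quadratically often.

The conjugate is an upper envelope of $n$ bivariate functions, so the general bounds of computational geometry, of order $n^{2+\varepsilon}$ for size and time~\cite{HS94,ASS96}, are the natural benchmark. A bound $O(n\lambda_s(n))$, where $\lambda_s$ is the Davenport--Schinzel function, was proved by \'O~D\'unlaing~\cite{OD13} for the convex hull of disjoint bodies from certain compact families, with $s$ depending on the family. Our bound has the same shape. It has an explicit order, comes with an algorithm, and allows pieces that touch or are in degenerate position.

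We make three contributions.
(1) The envelope of every PLQ function on $n$ triangles has $O(n\lambda_6(n))$ cells, bounded by segments and conic arcs, with explicit expressions of algebraic degree at most four. It is computed in $O(n\lambda_6(n)\log n)$ time, and the cells are polygons if no piece is strictly convex (Theorem~\ref{t:main}).
(2) The degree is optimal, and the size and time are optimal up to the factors $2^{O(\alpha(n)^2)}$ and $2^{O(\alpha(n)^2)}\log n$ respectively (Theorem~\ref{t:sharp}).
(3) For one quadratic on any polygonal set, possibly disconnected or with holes, $O(n)$ rational expressions on $O(n)$ polygons suffice, which improves the $O(n^3)$ bound of~\cite{GKKK26}. On a convex polygon they are found in expected linear time, so the three conclusions of~\cite{KL26} do hold there (Theorem~\ref{t:single}).

Section~\ref{s:prelim} fixes notation and Section~\ref{s:struct} computes the conjugate. Sections~\ref{s:dom} and~\ref{s:expr} derive the cells and the expressions of the biconjugate, and Section~\ref{s:single} treats a single quadratic. The lower bounds are in Section~\ref{s:examples} and open questions in Section~\ref{s:conclusion}.

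\section{Preliminaries}\label{s:prelim}

A \emph{quadratic} is a polynomial of degree at most two, and a \emph{conic} is the zero set of a nonzero bivariate quadratic. The \emph{indicator} $I_C$ equals $0$ on $C$ and $+\infty$ elsewhere. Our input is
\begin{equation}\label{eq:input}
 f=\min_{1\le i\le n}\,(q_i+I_{T_i}),
\end{equation}
where the $q_i$ are quadratics and the $T_i\subset\R^2$ are closed triangles with nonempty, pairwise disjoint interiors. This includes the triangulated PLQ functions of~\cite{KL26}. We do not assume that $f$ is continuous, that its domain is convex or connected, or that the data are in general position. Unbounded pieces are treated in Corollary~\ref{c:unbounded}.

Let $h$ be lower semicontinuous with nonempty compact domain. Its \emph{conjugate} $h^*(s)=\max_x(s^Tx-h(x))$ is finite and convex. The maximizers are the \emph{contact points} of the slope $s$, or of the affine minorant $x\mapsto s^Tx-h^*(s)$. We use the following standard facts~\cite{HUL93,Roc70}. The \emph{biconjugate} $h^{**}$ is the convex envelope of $h$, its domain is $\co\dom h$, and
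\begin{equation}\label{eq:contact}
 \partial h^*(s)=\co\{\text{contact points of }s\}=\{x: h^{**}(x)=s^Tx-h^*(s)\}.
\end{equation}
Every interior point of $\dom h^{**}$ lies in the set~\eqref{eq:contact} for some $s$. For almost every such point $s$ is unique, because $h^{**}$ is differentiable almost everywhere. If $\dom h^{**}$ is a polygon, then $h^{**}$ is continuous on it~\cite[Theorem 10.2]{Roc70}.

An affine change of the variable $x$ changes $s$ linearly and adds the same linear function to all conjugates. Adding an affine function to $f$ translates the graph of $f^*$. We use both operations freely.

A set is \emph{elementary} if it is semialgebraic and the number and degrees of its defining polynomials are bounded by absolute constants. A function is elementary if its graph is. We work in the usual real-number model of~\cite{SA95}, where an operation on $O(1)$ elementary sets takes constant time. A \emph{description} of $f^{**}$ consists of finitely many disjoint, open, elementary \emph{cells} whose union is dense in $\dom f^{**}$, together with an elementary expression for $f^{**}$ on each cell. The remaining values are determined as limits. A function $F$ has \emph{degree at most $D$} on a cell if $\Phi(x,F(x))=0$ there for some nonzero polynomial $\Phi(x,z)$ with $\deg_z\Phi\le D$. Rational functions have degree one.

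Finally, $\lambda_r(k)$ is the maximum length of a sequence on $k$ symbols with no equal neighbours and no alternating subsequence $abab\cdots$ of length $r+2$. One has $\lambda_6(k)=k\,2^{O(\alpha(k)^2)}$ and $\lambda_6(O(k))=O(\lambda_6(k))$~\cite{SA95}. We need two classical algorithms.
\begin{itemize}
\item[(A)] Take $k$ continuous elementary functions, each defined on an interval, any two of which agree at no more than four points. Their lower envelope has $O(\lambda_6(k))$ pieces and is computed in $O(\lambda_6(k)\log k)$ time~\cite[Chapters 1 and 6]{SA95}. Two functions may also agree on their whole common interval: when ties go to the smaller index, they do not alternate there.
\item[(B)] Take $k$ elementary arcs, of which $l$ pairs intersect. A plane sweep computes their arrangement, and its vertical decomposition into $O(k+l)$ elementary curved trapezoids, in $O((k+l)\log k)$ time~\cite{BO79,SA95}.
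\end{itemize}

\section{Structure of the conjugate}\label{s:struct}

As in~\cite{KL26}, we start from $f^*=\max_i g_i$, where $g_i=(q_i+I_{T_i})^*$.

\begin{lemma}[One piece]\label{l:piece}
Let $q$ be a quadratic and $P\subset\R^2$ a polytope with at most four vertices. For each face $\sigma$ of $P$ such that $q$ is strictly convex on $\operatorname{aff}\sigma$, vertices included, put $p_\sigma=(q+I_{\operatorname{aff}\sigma})^*$. Then $p_\sigma$ is a convex quadratic whose gradient maps $\R^2$ onto $\operatorname{aff}\sigma$. The function $(q+I_P)^*$ is elementary and agrees at each point with some $p_\sigma$.
\end{lemma}

\begin{proof}
The statement on $p_\sigma$ follows by solving the linear stationarity equations on $\operatorname{aff}\sigma$. Given $s$, choose a minimizer of $q(x)-s^Tx$ on $P$ in the relative interior of a face $\sigma$ of least dimension. It is a local minimizer on $\operatorname{aff}\sigma$, so $q$ is convex there. If the convexity were not strict, the objective would be constant along a line of $\operatorname{aff}\sigma$ through the minimizer, and that line would reach a smaller face. Hence $(q+I_P)^*(s)=\max\{p_\sigma(s):\nabla p_\sigma(s)\in\sigma\}$.
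\end{proof}

We call $\dim\sigma$ the \emph{rank} of $p_\sigma$; it is the rank of its Hessian. Let $\Sigma$ be the set of points near which $f^*$ is not a polynomial. By continuity and Lemma~\ref{l:piece}, $\Sigma$ lies in finitely many conics $\{p_\sigma=p_{\sigma'}\}$. The \emph{diagram} of $f^*$ has three kinds of entities.
\begin{enumerate}
\item A \emph{face} is a component of $\R^2\setminus\Sigma$. On it $f^*$ equals one polynomial $p_\sigma$.
\item An \emph{edge} is a component of the set of points of $\Sigma$ near which $\Sigma$ coincides with a line or a smooth conic. It separates two distinct polynomials $p_0,p_1$ and lies in $\{p_0=p_1\}$.
\item A \emph{node} is one of the finitely many remaining points of $\Sigma$.
\end{enumerate}
The \emph{size} of the diagram is its number of entities.

To bound the size, partition the slopes into the regions
\[
 R_i=\{s: g_i(s)>g_j(s)\text{ for } j<i,\quad g_i(s)\ge g_j(s)\text{ for } j>i\}.
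\]
Fix $i$. For each side $a\in\{1,2,3\}$ of $T_i$, let $H_a$ be the closed halfplane bounded by the line of that side and not containing $T_i$. These three halfplanes cover every $T_j$ with $j\ne i$. Therefore $g_j=\max_a g_{ja}$, where $g_{ja}=(q_j+I_{T_j\cap H_a})^*$ and empty intersections are omitted. Define $R^a$ like $R_i$, with $g_{ja}$ in place of $g_j$. Then
\[
 R_i=R^1\cap R^2\cap R^3 .
\]
The set $\cl\inte R^a$ differs from $R^a$ by a set of dimension at most one, and its boundary $\Gamma^a$ is contained in $\bd R^a$.

\begin{lemma}[One side]\label{l:one}
Let $t$ denote the slope $s$ evaluated on a direction vector of side $a$. The $t$-axis can be divided into $O(\lambda_6(n))$ points and open intervals such that the part of $\Gamma^a$ over each of them is empty or a connected subset of a conic. These parts, and the set $\cl\inte R^a$, are computed in $O(\lambda_6(n)\log n)$ time.
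\end{lemma}

\begin{proof}
Choose coordinates with $H_a=\{x_2\ge0\}$ and $t=s_1$. Then $g_i$ is nonincreasing in $s_2$ and every $g_{ja}$ is nondecreasing in $s_2$. So for fixed $t$, the inequality comparing $g_i$ with $g_{ja}$ holds below a threshold $s_2=u_j(t)\in[-\infty,+\infty]$ and fails above it. Up to a set of dimension at most one, $R^a=\{s_2\le\min_j u_j(t)\}$.

Each $u_j$ is elementary, and by Lemma~\ref{l:piece} its finite graph lies in $O(1)$ conics. After deleting $O(1)$ points, that graph consists of $O(1)$ continuous branches of lines or irreducible conics, without vertical tangents. Two such branches agree on their common interval or, by B\'ezout's theorem, meet at most four times. Apply (A) to all $O(n)$ branches, and then remove the $O(n)$ intervals on which some $u_j$ is $-\infty$. Over each resulting open interval, $\Gamma^a$ is one branch or is empty. Over a breakpoint it is the vertical interval between the two one-sided limits of $\min_j u_j$.
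\end{proof}

Two curves with $O(\lambda_6(n))$ parts each could intersect quadratically often. The next lemma excludes this. Call $Z\subset\R^2$ \emph{monotone} if $(s_1-s_1')(s_2-s_2')$ is nonnegative for all $s,s'\in Z$, or nonpositive for all $s,s'\in Z$.

\begin{lemma}[Two sides]\label{l:two}
For $a\ne b$, only $O(\lambda_6(n))$ pairs formed by a part of $\Gamma^a$ and a part of $\Gamma^b$ intersect.
\end{lemma}

\begin{proof}
Choose coordinates with $H_a=\{x_2\ge0\}$ and $H_b=\{x_1\ge0\}$. Lemma~\ref{l:one} divides the $s_1$-axis for $\Gamma^a$ and the $s_2$-axis for $\Gamma^b$. This gives a grid with $O(\lambda_6(n))$ columns and rows, some of which are lines, and each pair of parts corresponds to one box of the grid. A monotone set meets $O(\lambda_6(n))$ boxes. It therefore suffices to cover $Z=\bd R^a\cap\bd R^b$ by twelve monotone sets.

Let $G$ be the maximum of $g_i$, all $g_{ja}$ and all $g_{jb}$. It is finite and convex. For $s\in Z$, continuity gives $G(s)=g_i(s)=g_{ja}(s)=g_{kb}(s)$ for some $j,k$. Thus the convex set $\partial G(s)$ meets each of $T_i$, $H_a$ and $H_b$. Since $T_i\subset\{x_1\le0,\ x_2\le0\}$, we can choose points $(\xi,0)$ and $(0,\eta)$ in $\partial G(s)$.

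Sort the points with $\xi\eta\neq0$ into four classes by the signs of $\xi$ and $\eta$. Let $s,s'$ be in one class and put $\delta=s-s'$. Monotonicity of $\partial G$ gives
\[
 \delta_1\xi\ge\delta_2\eta',\qquad \delta_2\eta\ge\delta_1\xi'.
\]
Hence $\delta_1\sgn\xi$ and $\delta_2\sgn\eta$ cannot have strictly opposite signs, and the class is monotone.

If $\xi\eta=0$, then $s$ belongs to the convex set $M$ of minimizers of $G$. Suppose $s\in\inte M$. Each convex function in the definition of $G$ is either equal to $\min G$ throughout $\inte M$ or smaller throughout $\inte M$, and $g_i$ is of the first kind. Every inequality defining $R^a$ then has a constant truth value near $s$, contrary to $s\in\bd R^a$. So $s\in\bd M$, and $M$ has an outer normal $\nu\ne0$ at $s$. Sort these points into eight classes by the sign pattern of $\nu$. For two points of a class, $\nu^T\delta\ge0\ge\nu'^T\delta$. If the pattern contains a zero, then $\delta_1\delta_2=0$. Otherwise $\delta_1\sgn\nu_1$ and $\delta_2\sgn\nu_2$ are neither both positive nor both negative. In each case the class is monotone.
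\end{proof}

\begin{theorem}[Conjugate]\label{t:conj}
The diagram of $f^*$ has size $O(n\lambda_6(n))$ and is computed in $O(n\lambda_6(n)\log n)$ time.
\end{theorem}

\begin{proof}
For each $i$, apply (B) to the parts of $\Gamma^1,\Gamma^2,\Gamma^3$ and to the $O(1)$ conics that separate the polynomials of $g_i$. By Lemmas~\ref{l:one} and~\ref{l:two} we get $O(\lambda_6(n))$ trapezoids in $O(\lambda_6(n)\log n)$ time. Keep those contained in all three sets $\cl\inte R^a$, which is decided by binary search on one sample point. On each kept trapezoid, $f^*=g_i$ is a known polynomial.

The open trapezoids kept for $i=1,\dots,n$ are disjoint and their closures cover the plane. Sort their sides by supporting line or irreducible conic, and then by position along that curve. This cuts the sides into $O(n\lambda_6(n))$ arcs, each with one known trapezoid on either side. The set $\Sigma$ is the closure of the union of the arcs whose two polynomials differ. Sorting the endpoints of these arcs, and the arcs around each endpoint, yields the diagram.
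\end{proof}

\section{Subdivision of the domain of the biconjugate}\label{s:dom}

We now map each entity of the diagram by $\partial f^*$. The faces cover the plane up to a null set, so the gradient formula for subdifferentials~\cite[Theorem 9.61]{RW98} reads
\begin{equation}\label{eq:subdiff}
 \partial f^*(s)=\co\{\nabla p(s): p\text{ is the polynomial of a face whose closure contains } s\}.
\end{equation}

\begin{proposition}[Faces and nodes]\label{p:faces}
The image of a face of rank at most one lies in a line. A face of rank two is mapped by an affine bijection to a set on which $f^{**}$ equals a strictly convex $q_i$. The image of a node with $k$ adjacent faces is a polytope with at most $k$ vertices, on which $f^{**}$ is affine.
\end{proposition}

\begin{proof}
Combine Lemma~\ref{l:piece} with~\eqref{eq:contact} and~\eqref{eq:subdiff}. A polynomial of rank two is $q_i^*$ for a strictly convex $q_i$, and $s^Tx-q_i^*(s)=q_i(x)$ at $x=\nabla q_i^*(s)$.
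\end{proof}

Let $\gamma$ be an edge separating $p_0$ and $p_1$, and write
\[
 p_\theta(s)=(1-\theta)p_0(s)+\theta p_1(s)=\tfrac12s^TA_\theta s+b_\theta^Ts+c_\theta .
\]
By~\eqref{eq:subdiff}, the image of $\gamma$ consists of the curves $\nabla p_0(\gamma)$ and $\nabla p_1(\gamma)$ and the elementary set
\[
 W_\gamma=\{\nabla p_\theta(s): s\in\gamma,\ 0<\theta<1\}.
\]

\begin{proposition}[Edges]\label{p:edges}
If $W_\gamma$ has interior points, then its boundary lies in the union of $\nabla p_0(\gamma)$, $\nabla p_1(\gamma)$ and finitely many lines.
\end{proposition}

\begin{proof}
Let $\tau(s)$ be a unit tangent of $\gamma$ and let $\nu=\nabla p_1-\nabla p_0$, so that $\nu^T\tau=0$. The Jacobian of $(s,\theta)\mapsto\nabla p_\theta(s)$ on $\gamma\times(0,1)$ has columns $A_\theta\tau$ and $\nu$, and determinant $\pm\|\nu\|\,\tau^TA_\theta\tau$. It vanishes exactly when $\nu(s)=0$ or $A_0\tau(s)=A_1\tau(s)=0$. As $\gamma$ is a connected smooth algebraic arc, each condition holds on all of $\gamma$ or at finitely many points. If the first holds everywhere, $W_\gamma$ is a curve. If the second holds everywhere, both gradients are constant on $\gamma$ and $W_\gamma$ lies in a segment. Hence the map is open except over finitely many $s$.

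The boundary of the polygon $\dom f^{**}$ lies in finitely many lines, so consider $x\in\bd W_\gamma$ in its interior. Since $\partial f^{**}$ is bounded near $x$, a limit argument gives $x=\nabla p_\theta(s)$ with $s\in\cl\gamma$ and $\theta\in[0,1]$. If $s$ is an endpoint of $\gamma$ or an exceptional point, then $x$ lies on one of finitely many segments. Otherwise openness forces $\theta\in\{0,1\}$.
\end{proof}

\begin{theorem}[Conic subdivision]\label{t:dom}
From a diagram of size $N$ one obtains, in $O(N\log (N+1))$ time, $O(N)$ disjoint cells with dense union in $\dom f^{**}$. Each is bounded by $O(1)$ segments and conic arcs, and each is a set $\inte W_\gamma$ or lies in the image of a face or node. If no $q_i$ is strictly convex, all cells are polygonal.
\end{theorem}

\begin{proof}
The images of the entities cover $\inte\dom f^{**}$, and two of them overlap in a null set (Section~\ref{s:prelim}). They are semialgebraic, so their interiors are disjoint and have dense union. Take as cells the nonempty sets $\inte W_\gamma$, the open triangles of a triangulation of each node polygon, and the images of the trapezoids in a vertical decomposition of the faces of rank two. The degrees of the nodes sum to $O(N)$, so there are $O(N)$ cells. They are elementary, and Propositions~\ref{p:faces} and~\ref{p:edges} describe their boundaries. If no $q_i$ is strictly convex, no polynomial has rank two, and each curve $\nabla p_0(\gamma)$ or $\nabla p_1(\gamma)$ lies in a line.
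\end{proof}

\section{Expressions of the biconjugate}\label{s:expr}

Only the expression on $W_\gamma$ remains to be found. Table~\ref{tab:expr} lists all the possibilities.

\begin{table}[ht]
\centering
\caption{Expressions of $f^{**}$. The cases refer to the proof of Proposition~\ref{p:expr}.}\label{tab:expr}
\begin{tabular}{@{}llc@{}}\toprule
Entity of the diagram & Expression & Case\\\midrule
Node $s$ & $s^Tx-f^*(s)$ & \\
Face of rank two & $q_i(x)$ & \\
Edge, $A_0+A_1$ singular & quadratic divided by affine & 1\\
Edge, $A_0+A_1$ nonsingular & degree at most four & 2\\\bottomrule
\end{tabular}
\end{table}

\begin{proposition}[Expression for an edge]\label{p:expr}
For $x\in W_\gamma$,
\begin{equation}\label{eq:pencil}
 f^{**}(x)=\min_{0<\mu<1}p_\mu^*(x).
\end{equation}
This function has degree at most four on $\inte W_\gamma$. If $A_0+A_1$ is singular, it is a quadratic divided by an affine function there.
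\end{proposition}

\begin{proof}
Write $x=\nabla p_\theta(s)$ with $s\in\gamma$ and $0<\theta<1$. For every $\mu$ we have $p_\mu(s)=f^*(s)$, so~\eqref{eq:contact} gives $f^{**}(x)=s^Tx-p_\mu(s)\le p_\mu^*(x)$. Equality holds at $\mu=\theta$ because $p_\theta$ is convex with gradient $x$ at $s$. This proves~\eqref{eq:pencil}. Now assume $\inte W_\gamma\neq\emptyset$, so that $A_0+A_1\ne0$.

\begin{case}[$A_0+A_1$ singular]
There is an orthonormal basis $e,k$ with $A_\mu=a_\mu ee^T$, where $a_\mu$ is affine in $\mu$ and positive on $(0,1)$. Then $k^Tx=k^Tb_\theta$. Since $W_\gamma$ is not contained in a line, $k^Tb_0\ne k^Tb_1$. Thus
\[
 \theta=\frac{k^T(x-b_0)}{k^T(b_1-b_0)},\qquad
 f^{**}(x)=\frac{\bigl(e^T(x-b_\theta)\bigr)^2}{2a_\theta}-c_\theta ,
\]
and $a_\theta,b_\theta,c_\theta$ are affine in $x$.
\end{case}

\begin{case}[$A_0+A_1$ nonsingular]
For $0<\mu<1$ the matrix $A_\mu$ is positive definite, and
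\[
 p_\mu^*(x)=\tfrac12(x-b_\mu)^TA_\mu^{-1}(x-b_\mu)-c_\mu=\frac{N(\mu,x)}{\Delta(\mu)},
\]
where $\Delta=\det A_\mu$ has degree at most two and $\deg_\mu N\le3$. The minimizer $\theta$ is a root of
\[
 V=\Delta\,\partial_\mu N-N\Delta',\qquad \deg_\mu V\le4 .
\]
The polynomial $V(\mu,x)$ is nonzero, since otherwise $p_\mu^*$ would not depend on $\mu$ and $p_0=p_1$. Divide $V$ by irreducible factors of $\Delta$ as often as possible and call the result $\widetilde V$. We still have $\widetilde V(\theta,x)=0$, because $\Delta(\theta)>0$. Moreover $\deg_\mu\widetilde V\ge1$, because $W_\gamma$ is not contained in a curve. The resultant
\[
 \Phi(x,z)=\operatorname{Res}_\mu\bigl(\widetilde V,\ z\Delta-N\bigr)
\]
vanishes at $(x,f^{**}(x))$. Up to a nonzero factor in $\R(x)$, it is the product of the terms $z\Delta(\mu_l)-N(\mu_l,x)$ over the at most four roots $\mu_l$ of $\widetilde V$ in an algebraic closure of $\R(x)$. None of these is a root of $\Delta$. Hence $\Phi\ne0$ and $\deg_z\Phi\le4$.
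\end{case}
The two cases together prove the proposition.
\end{proof}

Theorems~\ref{t:conj} and~\ref{t:dom} and Propositions~\ref{p:faces} and~\ref{p:expr} give our main result.

\begin{theorem}[Convex envelope]\label{t:main}
For every $f$ of the form~\eqref{eq:input}, a description of $f^{**}$ with $O(n\lambda_6(n))$ cells is computed deterministically in $O(n\lambda_6(n)\log n)$ time. Each cell is bounded by $O(1)$ segments and conic arcs, and by segments alone if no $q_i$ is strictly convex. On each cell $f^{**}$ is affine, equal to some $q_i$, or given by~\eqref{eq:pencil}. In all cases it has degree at most four.
\end{theorem}

\begin{corollary}[Unbounded pieces]\label{c:unbounded}
The bounds on size, time and degree remain valid if the $T_i$ are polyhedra with nonempty, pairwise disjoint interiors, $n$ counts the polyhedra and their edges (listed in order), and $f$ has an affine minorant.
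\end{corollary}

\begin{proof}
For large $\rho$, the function $f_\rho=f+I_{[-\rho,\rho]^2}$ has the form~\eqref{eq:input}, with $O(n)$ triangles whose vertices are affine in $\rho$. A convex combination involves finitely many points. Hence $f_\rho^{**}$ decreases to the convex hull of $f$, which equals $f^{**}$ on the interior of its domain.

Run the algorithm with $\rho$ as a parameter. Every object it builds is defined by $O(1)$ triangles. Each test is therefore an elementary condition on $\rho$, and its outcome for all large $\rho$ is found in constant time. We obtain cells $C_k(\rho)$ and expressions that are elementary jointly in $(x,\rho)$. Let $C_k$ be the interior of $\{x:x\in C_k(\rho)\text{ for all large }\rho\}$. These sets are elementary and disjoint. The set $\{(x,\rho):x\in\bd C_k(\rho)\}$ has dimension at most two, so the points that stay on $\bd C_k(\rho)$ for all large $\rho$ form a set of dimension at most one. Hence $\bigcup_kC_k$ is dense in $\dom f^{**}$.

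On $C_k$, the function $f^{**}$ is the limit of the $k$th expression, and this limit is elementary. The polynomials $\Phi$ for $C_k(\rho)$ have bounded total degree. Normalize their coefficient vectors and take a convergent subsequence as $\rho\to\infty$. The limit shows that $f^{**}$ has degree at most four on $C_k$.
\end{proof}

\section{A single quadratic on a polygonal set}\label{s:single}

Let $f=q+I_K$, where $K=T_1\cup\dots\cup T_n$, and let $Q$ be the homogeneous part of degree two of $q$. Let $\mathcal V$ be the set of vertices of the triangles. Cutting all sides at the points of $\mathcal V$ gives a plane graph with $O(n)$ edges. An open segment of this graph with $K$ on only one side is a \emph{boundary segment}. Near each of its points, $K$ coincides with a halfplane.

For positive definite $Q$, the diagram is essentially a Voronoi diagram of segments, whose linear size is classical~\cite{LD81}. For indefinite $Q$ there is no underlying distance, and we count the faces directly.

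Let $e$ be a boundary segment along which $q$ is strictly convex. Let $X_e$ be the set of slopes $s$ that have a unique contact point $z$, with $z\in e$ and $s\ne\nabla q(z)$.

\begin{lemma}[Boundary segments]\label{l:segments}
The sets $X_e$ are open, $f^*$ is a polynomial on each of them, and together they have $O(n)$ components.
\end{lemma}

\begin{proof}
Choose coordinates $(x,y)$ and subtract an affine function so that $e\subset\{y=0\}$, $K$ lies locally above $e$, and $q=Q=x^2+\epsilon y^2$ with $\epsilon\in\{-1,0,1\}$. We identify $t$ with $(t,0)$. Then $X_e$ consists of the slopes $(2t,-\kappa)$ with $t\in e$, $\kappa>0$ and
\begin{equation}\label{eq:X}
 (x-t)^2+\epsilon y^2+\kappa y>0\quad\text{for all }(x,y)\in K\setminus\{(t,0)\}.
\end{equation}
Near $(t,0)$ this inequality follows from $\kappa>0$, and away from $(t,0)$ it is stable by compactness. So $X_e$ is open, and $f^*=t^2$ on it. For fixed $t$ the admissible $\kappa$ form an interval. Therefore $X_e$ has as many components as the set $Y\subset e$ of admissible $t$.

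Call $t\in e$ \emph{free} if $Q(w-(t,0))>0$ for all $w\in K$ strictly below the axis. For $w=(x,y)$ with $y\neq0$, put $\varphi_w(t)=((x-t)^2+\epsilon y^2)/|y|$. Condition~\eqref{eq:X} requires $\kappa>-\varphi_w(t)$ for $w\in K$ above the axis, and $\kappa<\varphi_{w'}(t)$ for $w'\in K$ below it. If there are points $w'$, the infimum of $\varphi_{w'}(t)$ is attained, because they stay away from $(t,0)$. The supremum of $-\varphi_w(t)$ is attained if it is positive, because $-\varphi_w(t)\le y$. Consequently
\[
 t\in Y\iff t\text{ is free and }\varphi_w(t)+\varphi_{w'}(t)>0\text{ for all such pairs }w,w'.
\]

Suppose that $t_1,t_2\in Y$ and that all of $[t_1,t_2]$ is free. The convex quadratic $\varphi_w+\varphi_{w'}$ is minimal at the point $t_0$ where $[w,w']$ crosses the axis, and its minimum is $Q(w-w')/(y+|y'|)$. If $t_0\in[t_1,t_2]$, this minimum is positive, since $t_0$ is free and $w'-(t_0,0)$ is a nonzero multiple of $w-w'$. Otherwise the quadratic is monotone on $[t_1,t_2]$ and positive at both ends. Thus $[t_1,t_2]\subset Y$. Each component of the free set therefore contains at most one component of $Y$.

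It remains to count the components of the free sets. If $\epsilon=1$, all of $e$ is free. If $\epsilon\le0$, then $t$ is not free exactly when $K$ meets $\{y<0,\ |x-t|\le|\epsilon y|\}$. This is a closed condition on $t\in e$, because $K$ lies locally above $e$. Let $t\in e$ be an endpoint of a free component. Then $t$ is not free but is a limit of free points, so $Q(w-(t,0))=0$ for some $w\in K$ below the axis. Take $w$ to be the first point of $K$ after $(t,0)$ on this ray. If $w\notin\mathcal V$, it lies on a boundary segment transversal to the ray. That segment meets all nearby parallel rays, so no point near $t$ is free, a contradiction. Hence $(t,0)$ is the first point of $K$ hit by a ray that leaves a point of $\mathcal V$ in one of the at most four directions on which $Q$ vanishes. Over all boundary segments there are at most $4|\mathcal V|$ such points, and the lemma follows.
\end{proof}

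The shape of the cells and expressions in the next theorem is due to~\cite{Loc16,GKKK26} when $q=xy$ and $K$ is a simple polygon. What is new in that case is the count and the running time.

\begin{theorem}[Single quadratic]\label{t:single}
For $f=q+I_K$, the diagram of $f^*$ has size $O(n)$. The algorithm of Theorem~\ref{t:main} returns $O(n)$ polygonal cells, and on each of them $f^{**}$ is a quadratic divided by an affine function. If $K$ is a convex polygon with $n$ vertices given in order, such a description is computed by a randomized algorithm in expected $O(n)$ time.
\end{theorem}

\begin{proof}
We first count faces by rank. For $v\in\mathcal V$, the set $\{f^*=p_v\}=\{f^*\le p_v\}$ is convex, so it contains at most one face. Faces of rank two exist only if $q$ is strictly convex. They are then the images under $\nabla q$ of the at most $n$ components of $\inte K$.

On a face of rank one, the unique contact point $z(s)$ is an affine map onto a line $L$ along which $q$ is strictly convex, and $\nabla q(z(s))-s$ is normal to $L$. By avoiding finitely many lines, choose $s$ in the face with $z(s)\notin\mathcal V$ and $s\ne\nabla q(z(s))$. By first-order optimality, $z(s)$ lies on a boundary segment $e$ with normal $\nabla q(z(s))-s$. So $e\subset L$ and $s\in X_e$. Each component of $X_e$ lies in one face, and Lemma~\ref{l:segments} gives $O(n)$ faces in total.

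A node cannot have degree zero or one, because $f^*$ would be a polynomial near it. At a node of degree two, both edges lie on the same conic $\{p_0=p_1\}$, which must be a pair of lines crossing at that node. A chain of edges joined at nodes of degree two thus contains at most one such node. Suppress these nodes and add a point at infinity. Euler's formula then bounds the size of the diagram by $O(n)$, and Theorem~\ref{t:dom} gives $O(n)$ cells. They are polygonal, since for $p=q^*$ of rank two the curves $\nabla p(\gamma)$ lie in $\bd K$.

For the expressions, only Case~2 needs attention. If $p_0=q^*$ has rank two, then $p_1\le p_0$ everywhere. The two gradients then agree on $\gamma$, and $W_\gamma$ has no interior. Otherwise $p_0$ and $p_1$ come from two nonparallel lines. Take these as axes, subtract an affine function and rescale, so that $q(x,0)=x^2$ and $q(0,y)=y^2$. Then $p_0=s_1^2/4$, $p_1=s_2^2/4$, and $\gamma$ lies on one line $s_2=\pm s_1$. At $(x,y)=\nabla p_\theta(s)$ we have $x\pm y=s_1/2$, so $f^{**}(x,y)=(x\pm y)^2$.

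The algorithm for a convex polygon is given in Appendix~\ref{s:linear}.
\end{proof}

\section{Examples}\label{s:examples}

All three examples are continuous PLQ functions on a triangulated convex polygon. In Examples~\ref{ex:quartic} and~\ref{ex:size}, all pieces even have the same indefinite Hessian.

\begin{example}[A circular boundary]\label{ex:circle}
On $\{|y|\le x\le2\}$, let $r=\sqrt{x^2+y^2}$ and
\[
 f(x,y)=x^2+y^2+\min\{0,\,4x-1\}.
\]
Three triangles suffice. Let $h=2r-1$ for $r\le1$ and $h=r^2$ for $r\ge1$; this function is convex. Since $x\ge r/\sqrt2$ on the domain, $h\le f$, with equality at the origin and wherever $r\ge1$. As $h$ is affine along the radii of the unit disc, $f^{**}=h$ on the domain. Thus $f^{**}$ fails to be twice differentiable along a circular arc, and it admits no finite polyhedral subdivision with analytic expressions.
\end{example}

\begin{example}[Degree four]\label{ex:quartic}
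On the quadrilateral $\{x,y\ge0,\ 1\le x+y\le2\}$, let
\[
 f(x,y)=x^2+3xy+y^2+\min\{y,\,1-x/2\}.
\]
The two pieces are triangles, separated by the diagonal from $(2,0)$ to $(0,1)$. For $1<u<\sqrt3$ put $v=\sqrt{u^2+1}$ and $\ell_u=2ux+2vy-u^2$. Then $f-\ell_u$ equals $(x-u)^2$ on the side $y=0$ and $(y-v)^2$ on the side $x=0$. Since $f$ is concave in the direction $(1,-1)$, we get $\ell_u\le f$. Hence $f^{**}=\ell_u$ on the segment from $(u,0)$ to $(0,v)$.

These segments sweep an open quadrilateral, on which $x/u+y/v=1$ defines $u$ as an analytic function of $(x,y)$. Substituting $v=uy/(u-x)$ gives
\begin{equation}\label{eq:ladder}
 (u^2+1)(u-x)^2-y^2u^2=u^4-2xu^3+(x^2+1-y^2)u^2-2xu+x^2=0,
\end{equation}
a variant of the classical crossed ladders equation. The function $z=f^{**}$ lies in the field $\R(x,y,u)$. Conversely $u=\frac12\partial_xz$ lies in $\R(x,y,z)$, as one sees by differentiating the minimal polynomial of $z$. So the two fields are equal.

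The resolvent cubic of~\eqref{eq:ladder} is
\[
 w^3-(x^2+1-y^2)w^2-4x^2y^2=w^2(w-x^2-1)-y^2(4x^2-w^2).
\]
Both polynomials have the form $A-y^2B$, where $A$ and $B$ are coprime polynomials free of $y$ and $A/B$ is not a square. By Gauss's lemma both are irreducible over $\R(x,y)$. Therefore $f^{**}$ has degree exactly four on every open subset of the swept quadrilateral, and the order of its Galois group is divisible by three. In particular it cannot be written with rational operations and square roots.
\end{example}

\begin{example}[Quadratically many cells]\label{ex:size}
Two families of objects that cut across each other give the quadratic lower bound for convex hulls of spheres~\cite{BCDDY96}. We use the same principle with points and parabolas. Let $m\ge2$, let $d(x)\in[0,m]$ be the distance from $x$ to $2m\mathbb Z$, and let
\[
 \pi(y)=\max_{k\in\mathbb Z}\bigl((2k+1)y-k(k+1)\bigr).
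\]
Then $\pi(y)\ge y^2$, with equality at the integers. On $[0,2m^2]\times[0,m]$ define $f=x^2-y^2+\pi(y)+c(x,y)$, where
\[
 c(x,y)=\begin{cases}(m^2+1)y+2m\min\{d(x),\,m(1-y)\},& y\le1,\\ m^2+\pi(y),& y\ge1.\end{cases}
\]
A face-to-face triangulation uses $4m$ triangles for $y\le1$, then $2m+1$ for $1\le y\le2$, and two for each further unit strip. So $n=8m-3$.

For $1\le k\le m-1$ put $r_k=\sqrt{m^2-k(k+1)}\in(0,m)$. For each of the $2m$ numbers $t\in[0,2m^2]$ with $d(t)=r_k$, let
\[
 \ell(x,y)=2tx-t^2+r_k^2+(2k+1)y .
\]
For $y\ge1$,
\[
 f-\ell=(x-t)^2+\bigl[\pi(y)-y^2\bigr]+\bigl[\pi(y)-(2k+1)y+k(k+1)\bigr]\ge0 .
\]
For $y\le1$, the inequality $\min\{d(x),m(1-y)\}\ge(1-y)d(x)$ gives
\[
 f-\ell\ge(1-y)\bigl[(x-t)^2+2m\,d(x)-r_k^2\bigr]+y\bigl[(x-t)^2+k^2-k\bigr].
\]
Since $|x-t|\ge|r_k-d(x)|$, the first bracket is at least $d(x)^2+2(m-r_k)d(x)\ge0$. Hence $\ell\le f$. Equality holds at $(t,k)$, at $(t,k+1)$ and at $(v,0)$, where $v\ne t$ is the multiple of $2m$ nearest to $t$. These points span a triangle on which $f^{**}=\ell$.

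We have found $2m(m-1)$ distinct affine functions, each equal to $f^{**}$ on an open set. If a cell with polynomial $\Phi$ meets such a set, then $z-\ell$ divides $\Phi$. A cell of degree at most $D$ therefore meets at most $D$ of these sets. Moreover the slope of each $\ell$ is a node of the diagram, because $\partial f^*$ is two-dimensional there.
\end{example}

Together the examples prove the following.

\begin{theorem}[Sharpness]\label{t:sharp}
Among continuous PLQ functions on triangulated convex polygons, curved cell boundaries occur with three pieces, and degree four occurs with two. For $n=8m-3$ there is a function with $n$ pieces whose conjugate has at least $2m(m-1)$ nodes, and whose envelope needs at least $2m(m-1)/D$ cells of degree at most $D$. Hence listing the diagram of $f^*$, or a description of $f^{**}$, takes $\Omega(n^2)$ time in the worst case.
\end{theorem}

\section{Conclusion}\label{s:conclusion}

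The convex envelope of a bivariate PLQ function is piecewise algebraic with optimal degree bound four. Its worst-case size and computation time are both $n^{2+o(1)}$. Polygonal cells are guaranteed when no piece is strictly convex. Rational expressions and linear size are guaranteed for a single quadratic, but a common Hessian is not enough for either.

We have not closed the gap between $\Omega(n^2)$ and $O(n\lambda_6(n))$ cells. Our general algorithm is also not output-sensitive. For one quadratic on a nonconvex polygon it takes near-quadratic time to produce an output of linear size. The linear-time algorithm for convex polygons is randomized, and a deterministic version would be of interest.

\appendix
\section{Expected linear time on a convex polygon}\label{s:linear}

We use Chew's randomized insertion scheme and its backward analysis~\cite{Chew90}, designed for Voronoi diagrams of points in convex position. Deterministic relatives appear in~\cite{AGSS89,KlL94}. Here the lifted sites are points and parabolic arcs, which may share endpoints.

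Remove the vertices of $K$ that are not extreme points. If $q$ is convex, then $f^{**}=f$. Otherwise $q$ is concave in some direction, so an affine function lies below $q$ on $K$ as soon as it does on $\bd K$. On a side along which $q$ is not strictly convex, it suffices to check the endpoints.

Fix three vertices as initial \emph{sites}. The other sites are the closed sides along which $q$ is strictly convex, and the vertices not yet covered. We insert them in uniformly random order. A point is \emph{present} if it lies on an initial or inserted site. We maintain the convex envelope $F$ of $q$ restricted to the present points. At the end, $F=f^{**}$.

\subsection{Data structure}

The polygon $\dom F$ is cut into \emph{tiles}, which are convex triangles or quadrilaterals with present vertices. A \emph{flat} tile is a triangle on which $F$ is affine. A \emph{ruled} tile is the closure of a union of noncrossing segments $[z(\tau),w(\tau)]$, for $\tau$ in an open interval. Here $z(\tau)$ and $w(\tau)$ are contact points of an affine minorant $\ell_\tau$, and all three are continuous and elementary in $\tau$. Each of $z,w$ stays on one site and is constant or strictly monotone. The expression of $F$ on a ruled tile follows in constant time from the computations in Proposition~\ref{p:expr} and Theorem~\ref{t:single}.

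Initially there is one flat tile. All tile vertices lie on $\bd K$, so each side of a tile lies in $\bd\dom F$ or is a side of exactly one other tile. We store these adjacencies.

Let $E$ be the next site. Its nonpresent points lie on a maximal arc of $\bd K$ without present points. The segment joining the two ends of this arc is the \emph{gate}, and it is a side of exactly one tile. We store a pointer to that tile with the site preceding the arc. The predecessor of each site at its insertion time is found beforehand, in $O(n)$ total time, by deleting the sites from a circular list in reverse order.

\subsection{Tiles that change}

Let $F'$ be the envelope after inserting $E$, and let $C=\{x\in\inte\dom F':F'(x)<F(x)\}$. This set is open. A tile is \emph{hit} if its interior meets $C$. An affine minorant of $F$ \emph{conflicts} if it exceeds $q$ somewhere on $E$.

Let $F$ be differentiable at $x\in\inte\dom F$, with tangent minorant $\ell$. Then $x\in C$ if and only if $\ell$ conflicts. Indeed, a nonconflicting $\ell$ is a minorant of $F'$. Conversely, if $F'(x)=F(x)$, a minorant supporting $F'$ at $x$ also supports $F$ and so equals $\ell$. A tile can therefore be tested in constant time. A hit flat tile disappears. Of a hit ruled tile there survive only the $O(1)$ ruled tiles given by the maximal nontrivial intervals of nonconflicting parameters.

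Suppose that such a point $x$ is interior to a tile and that $\ell(z)>q(z)$ with $z\in E$. By convexity, $F'<\ell\le F$ on $[x,z)$. This segment passes through adjacent tiles until it reaches the gate. So a search from the gate finds all $h$ hit tiles in $O(h+1)$ time. The parts that disappear form a connected union of tiles and subtiles. Walking around it, or around the hit tiles, lists their vertices and outer sides in boundary order.

\subsection{New tiles}

Choose coordinates $(x,y)$ with $K\subset\{y\ge0\}$ and $K\cap\{y=0\}=E$. Let $z(\tau)$ be the unique minimizer of $q-\tau x$ on $E$, and let $\beta(\tau)$ be the minimum. The set $J$ of those $\tau$ for which $z(\tau)$ is not present is an open interval. Order the present points and sites along $\bd K$, leaving $E$ on its left and returning on its right. For $\tau\in J$ and each present site $E_j$ that meets $\{y>0\}$, put
\[
 u_j(\tau)=\min_{(x,y)\in E_j,\ y>0}\frac{q(x,y)-\tau x-\beta(\tau)}{y},\qquad
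 \ell_\tau=\tau x+\beta(\tau)+y\min_j u_j(\tau).
\]
The numerator is positive at the present points of the axis. So the minimum is attained, and $u_j$ is continuous and elementary. The function $\ell_\tau$ is a minorant of $F'$. Its contact points are $z(\tau)$ and some present points above the axis. Let $w^-(\tau)$ and $w^+(\tau)$ be the first and last of the latter.

\begin{lemma}[Order of contacts]\label{l:order}
Let $\tau<\tau'$ in $J$. Then $w^+(\tau)$ does not come after $w^-(\tau')$. Moreover, if $i<j$ and $u_j(\tau)<u_i(\tau)$, then $u_j(\tau')<u_i(\tau')$.
\end{lemma}

\begin{proof}
The function $\ell_\tau-\ell_{\tau'}$ is strictly decreasing in $x$. It is nonnegative at the contact points of $\ell_\tau$ and nonpositive at those of $\ell_{\tau'}$. Its zero line is therefore not horizontal and passes through a nonpresent point of $[z(\tau),z(\tau')]$. It has $w^+(\tau)$ weakly on its left and $w^-(\tau')$ weakly on its right. Such a line contains at most one present point, since any side of $K$ contained in it has a nonpresent endpoint and so has not been inserted. This proves the first claim. For the second, apply the same argument to $E_i$ and $E_j$ alone. At $\tau$ the present contact points come strictly after $E_i$, so they also do at $\tau'$.
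\end{proof}

Let $N_\tau=\co\{z(\tau),w^-(\tau),w^+(\tau)\}\setminus[w^-(\tau),w^+(\tau)]$. By~\eqref{eq:contact}, this is exactly the set where $F'=\ell_\tau<F$. Conversely, a minorant supporting $F'$ at a point of $C$ has a nonpresent contact point and a contact point above the axis, so it is some $\ell_\tau$. Hence
\[
 C=\inte\dom F'\cap\bigcup_{\tau\in J}N_\tau .
\]

Let $w=w^\pm(\tau)$. If $w$ is not an end of the gate, then $[z(\tau),w]$ meets the relative interior of the gate. Its points near $w$, other than $w$, then lie in $C\cap\inte\dom F$, so $w$ belongs to a hit tile. Thus only sites that meet a hit tile or the gate are needed for $\min_ju_j$. A tile meets $O(1)$ sites, so there are $O(h+1)$ such sites, and we have them in order.

By Lemma~\ref{l:order}, each $u_j$ lies strictly below all earlier functions on a final interval of $J$, possibly empty. We process the functions in order and keep the pieces of their lower envelope on a stack, popping the pieces that the new function covers. This takes $O(h+1)$ time.

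Let $d$ be the number of sites that are the first minimizer on a nontrivial interval. Cut $J$ into $O(d)$ open intervals on which that site is fixed and $z,w^-$ are continuous and either constant or strictly monotone. By Lemma~\ref{l:order}, $w^+=w^-$ on these intervals. At a breakpoint, $w^-$ and $w^+$ are the two one-sided limits, since limits of contact points are contact points. The intervals give ruled tiles and the breakpoints give flat tiles; we discard those of zero area. These $O(d)$ new tiles subdivide $\cl C$, and consecutive ones are adjacent. Their sides $[w^-,w^+]$ appear in boundary order, so one merge matches them with the outer sides of the part that disappeared. This restores the adjacencies and gate pointers. The whole insertion takes $O(h+1)$ time.

\subsection{Running time}

Count every hit tile as destroyed and its surviving parts as newly created. Each surviving part shares a side with a tile of $\cl C$, so an insertion creates $O(d)$ tiles. A tile is destroyed at most once. The total time is therefore $O(n+\sum d)$, with the sum taken over all insertions.

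Condition on the set $S$ of the first $k$ inserted sites. The last of them, $E$, is uniform in $S$, and $d=d(E)$ depends only on $S$ and $E$. For each site $E_j$ counted by $d(E)$, some minorant of $F'$ has exactly two contact points: one on $E$ and on no other site, and one on $E_j\setminus E$. The function $F'$ depends only on $S$.

Two distinct segments obtained in this way cannot cross. Indeed, the difference of their minorants would be nonnegative on the first segment and zero at an interior point of it. It would then vanish on that segment, and the two minorants would have the same contact points. Assign each point shared by several sites to one of them. The segments then define an outerplanar graph on at most $k+3$ sites, which has $O(k)$ edges. Each of its edges accounts for $O(1)$ pairs $(E,E_j)$. Hence $\sum_{E\in S}d(E)=O(k)$, and the expected value of $d$ is $O(1)$ at every insertion. The expected running time is $O(n)$, which completes the proof of Theorem~\ref{t:single}. \qed

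\end{document}
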